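# Vanilla policy gradient is globally convergent with function approximation and no coverage assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that plain stochastic gradient ascent with the REINFORCE estimator finds a near-optimal policy in every linear MDP from polynomially many episodes. We need no exploratory start distribution, concentrability coefficient or lower bound on the Fisher information. The method uses no critic, natural gradient, policy cover or stored data. It ascends one fixed smooth objective: the entropy-regularized return of a softmax policy whose temperature is occasionally raised, plus a log-determinant reward for the diversity of the batch, minus a norm penalty. Our main theorem shows that this objective is gradient dominated on the whole parameter space, with a polynomial constant. Every approximate stationary point is therefore nearly optimal among all policies. The theorem only requires the *effect of the action* on rewards and transitions to be approximately linear, and it also covers wide two-layer neural policies.

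## 1 Introduction

Vanilla policy gradient (PG) moves the parameters along an unbiased score-function estimate of the gradient of a fixed, possibly regularized, objective (Williams, 1992; Sutton et al., 2000). Yuan, Gower and Lazaric (2022) gave a general account of how fast it reaches a first-order stationary point (FOSP). The remaining question is when such a point is a good policy.

Their paper has two answers. The first concerns tabular softmax policies with a log barrier. It needs a start distribution that covers the states, and it fails with linear features (Prop. 3.7). The second derives gradient domination from Fisher non-degeneracy and a small compatible approximation error, and much later work builds on it. When these conditions are imposed on all of $\mathbb R^d$, they force every policy in the class to meet the final guarantee already (Prop. 3.6). The policy optimization methods that provably explore with function approximation take a different route, with fitted critics and natural gradient or mirror steps.

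We show that ordinary gradient ascent is enough, provided the objective is regularized suitably.

- **Landscape (Thm. 3.4).** There is an explicit regularized return $F$ such that $J^*-J(\theta)\le 7\epsilon+\chi\|\nabla F(\theta)\|$ for all $\theta$, with $\chi$ polynomial. Solving the MDP, exploration included, reduces to finding a FOSP.
- **Sample complexity (Thm. 3.5).** With a constant step size and any initialization, the last iterate of vanilla PG on $F$ is $10\epsilon$-optimal in expectation after polynomially many episodes.
- **Applications (Sec. 4).** These include linear MDPs, a larger class whose value functions need not be linear, and neural policies.

To our knowledge this is the first polynomial global guarantee for vanilla PG in general linear MDPs. The degree of the polynomial is large, and critic-based methods have much better rates. App. A discusses related work.

**Table 1.** Global guarantees for policy optimization.

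| Reference | Setting | Update | Additional requirement |
|---|---|---|---|
| Agarwal et al. (2021); Yuan et al. (2022) | Tabular, log barrier | Plain gradient | Start distribution covers the states |
| Yuan et al. (2022); Fatkhullin et al. (2023); Cesani et al. (2026) | Smooth policies | Plain, momentum or variance-reduced gradient | Gradient domination, assumed or obtained from Fisher non-degeneracy |
| Chen et al. (2026) | Log-linear, entropy | Exact gradient flow | Non-degenerate features; rate depends on the initialization |
| Agarwal et al. (2020); Liu et al. (2023); M. Lin et al. (2026) | Linear MDP | Natural or mirror step | Fitted optimistic critic |
| **Thm. 3.5** | **Linear action effects** | **Plain stochastic gradient** | **Regularized objective (3); no coverage** |

## 2 Preliminaries

**Markov decision process.** The state space $\mathcal S$ is standard Borel and the action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. The transition kernel is $P$, the reward is $r(s,a)\in[0,1]$, the start distribution is $\rho$, and the discount factor is $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Let $V^*$ be the optimal value function and $J^*=\mathbb E_\rho V^*$ the optimal return over **all** policies. We write $\operatorname{osc}_a$ for the maximum minus the minimum over actions. Matrix norms are operator norms.

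**Episodes.** An episode starts from $s_0\sim\rho$ and stops after each step with probability $1-\gamma$. Its length $N$ satisfies $\mathbb EN^k\le k!\,H^k$. Its expected total reward is the discounted return. Its last state $x=s_{N-1}$ has the law of the discounted occupancy measure. The learner has no other access to the MDP.

**Scores and base policy.** Policies are built from a score $f_\theta(s,a)$, $\theta\in\mathbb R^d$, with features $\phi=\nabla f_0$. The main example is $f_\theta=\theta^\top\phi$.

Fix a base policy with $\bar\pi(a|s)\ge 1/(2|\mathcal A|)$. Put $\ell=\log(2|\mathcal A|)\ge1$ and $C(s)=\operatorname{Cov}_{a\sim\bar\pi(\cdot|s)}\phi(s,a)$. Let $K\ge1$ satisfy
$$
\big(\operatorname{osc}_a\, w^\top\phi(s,a)\big)^2\le K\,w^\top C(s)w\qquad\text{for all }w,s. \tag{1}
$$
The uniform policy gives $K=2|\mathcal A|$. For large action sets, mix it equally with a Kiefer–Wolfowitz (1960) design for the vectors $(1,\phi(s,a))$. Under that design every action has leverage at most $d+1$, which gives $K=8(d+1)$.

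## 3 Global optimization without coverage

### 3.1 Assumptions and objective

**Assumption 3.1 (Score).** The score is $C^2$ in $\theta$, with $f_0=0$, $\|\nabla f_\theta\|\le1$ and $\|\nabla^2f_\theta\|\le\kappa$ everywhere.

**Assumption 3.2 (Linear action effects).** There are $B\ge1$ and $\zeta\ge0$ with the following property. For every $v\ge1$ and every measurable $V:\mathcal S\to[0,v]$, there are $w$ with $\|w\|\le Bv$ and a function $c(s)$ such that
$$
|r(s,a)+\gamma PV(s,a)-c(s)-w^\top\phi(s,a)|\le\zeta v\qquad\text{for all }s,a.
$$

A log-linear policy in a linear MDP has $\kappa=\zeta=0$. Neither assumption involves $\rho$ or any occupancy measure.

**Policy.** At each step, draw an independent temperature $u$. It equals a large value $\tau$ with small probability $p$, and a small value $\lambda$ otherwise. Then sample
$$
\pi_\theta(a|s,u)\propto\bar\pi(a|s)\exp(f_\theta(s,a)/u).
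$$
Let $J(\theta)$ be the unregularized return of this policy.

**Objective.** For an episode, define
$$
R=\sum_{t<N}\big(r(s_t,a_t)+u_t\,h_\theta(s_t,u_t,a_t)\big),\qquad
S=\sum_{t<N}\nabla\log\pi_\theta(a_t|s_t,u_t),
$$
where $h_\theta=\ell-\log(\pi_\theta/\bar\pi)\ge0$. For uniform $\bar\pi$, this is the usual entropy bonus up to a constant. For a batch of $m$ independent episodes with last states $x_1,\dots,x_m$, define
$$
D=\log\det\Big(I+\frac1\nu\sum_{i=1}^mC(x_i)\Big). \tag{2}
$$
Let $\Gamma(m)$ be the supremum of $D$ over all $x_1,\dots,x_m$. Since $\operatorname{tr}C\le1$, we have $\Gamma(m)\le d\log(1+m/\nu)$. The objective is
$$
F(\theta)=F_0(\theta)-\frac L2(\|\theta\|-W)_+^2,\qquad F_0(\theta)=\mathbb E R+\frac\beta m\,\mathbb E D. \tag{3}
$$

**Update.** Let $D_i$ be the decrease in $D$ when episode $i$ is removed. With a fresh batch at each iteration, vanilla PG is
$$
\theta_{k+1}=\theta_k+\eta\,\hat g(\theta_k),\qquad
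\hat g(\theta)=\frac1m\sum_{i=1}^m(R_i+\beta D_i)S_i-L(\|\theta\|-W)_+\frac{\theta}{\|\theta\|}. \tag{4}
$$
Only $\theta$ is carried from one iteration to the next.

**Parameters.** Given $\epsilon\in(0,1]$, choose any $W\ge5BH^2K\log(3+W^2/\epsilon)$. One can take $W=\widetilde O(BH^2K)$. Set
$$
\lambda=\frac{\epsilon}{H\ell},\qquad \tau=2W,\qquad p=\frac\lambda\tau,\qquad \beta=2H^2,\qquad \nu=\frac{\epsilon}{KW^2}.
$$
Choose any integer $m\ge\max\{1,H^2\Gamma(m)\}/\epsilon$. One can take $m=\widetilde O(dH^2/\epsilon)$. Finally set
$$
L=\frac{200H(H^2+\epsilon m)}{\lambda^2},\qquad
\sigma^2=\frac{2^{13}\epsilon H^4W\ell}{\lambda^2},\qquad
\chi=\frac{96Km\ell W^3}{\epsilon}.
$$
The results of Sec. 3.2 assume Asm. 3.1, Asm. 3.2 and
$$
\zeta+8\kappa W\le\frac{\epsilon^{3/2}}{10H\ell W^2\sqrt{Km}}. \tag{5}
$$
Condition (5) holds automatically when $\zeta=\kappa=0$.

### 3.2 Global optimum convergence

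We first check that (4) is an instance of smooth stochastic optimization.

**Lemma 3.3.** For every $\theta$:

1. $0\le F_0(\theta)-J(\theta)\le4\epsilon$;
2. $\|\nabla^2F_0(\theta)\|\le L$, so $F$ is $2L$-smooth;
3. $\mathbb E\hat g=\nabla F(\theta)$ and $\mathbb E\|\hat g\|^2\le\|\nabla F(\theta)\|^2+\sigma^2$.

Thus the ABC assumption used by Yuan et al. (2022) holds with constants $(0,1,\sigma^2)$, and there is no truncation error. The next theorem turns a FOSP guarantee for $F$ into a global one.

**Theorem 3.4 (Stationary points are near-optimal).** For every $\theta\in\mathbb R^d$,
$$
J^*-F(\theta)\le3\epsilon+\chi\|\nabla F(\theta)\|+\frac1L\|\nabla F(\theta)\|^2, \tag{6}
$$
$$
J^*-J(\theta)\le7\epsilon+\chi\|\nabla F(\theta)\|. \tag{7}
$$

The proof has three parts.

- The high-temperature steps make the gradient control the error between the score and the action values, on the states that the policy visits.
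- Differentiating the diversity reward produces a state bonus that covers this error on the remaining states.
- The bonus-augmented value is then optimistic at every state, while the policy collects only $O(\epsilon)$ bonus on its own trajectories.

**Theorem 3.5 (Sample complexity).** Let $\mu=\epsilon/\chi^2$ and $\eta=\epsilon\mu/(L\sigma^2)$. From any $\theta_0$, the iterates (4) satisfy
$$
J^*-\mathbb EJ(\theta_T)\le10\epsilon
\qquad\text{for all}\quad
T\ge\frac{L\sigma^2\chi^4}{\epsilon^3}\log\frac{H+L\|\theta_0\|^2}{\epsilon}.
$$
With $m=\widetilde O(dH^2/\epsilon)$, it suffices to use $mT=\widetilde O(d^6K^4H^{21}W^{13}\epsilon^{-15})$ episodes, each of expected length $H$.

### 3.3 Why the objective is modified

Gradient domination on all of $\mathbb R^d$ says nothing useful about a bounded objective.

**Proposition 3.6.** Let $J:\mathbb R^d\to\mathbb R$ be bounded and differentiable. If $J^*-J(\theta)\le\epsilon_0+\chi_0\|\nabla J(\theta)\|$ for all $\theta$, then $J^*-J(\theta)\le\epsilon_0$ for all $\theta$.

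Lemma 4.7 of Ding et al. (2022) derives this hypothesis from Fisher non-degeneracy, with $\epsilon_0=\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$. If its assumptions hold for all $\theta\in\mathbb R^d$, that error floor is already met by the worst policy in the class. The proposition does not apply to conditions imposed only on a constrained set or along the iterates. It does not apply to $F$ either, because the penalty makes $F$ unbounded below.

The log barrier is also unbounded below, but it does not carry over to linear features.

**Proposition 3.7.** There is a problem with $\gamma=0$, three equally likely states, two actions and rewards exactly linear in two features, with the following property. For every sufficiently small $\alpha>0$, the log-linear softmax objective $J(\theta)+\frac\alpha3\sum_{s,a}\log\pi_\theta(a|s)$ has a local maximum with $J^*-J(\theta)\ge1/13$.

Neither the second temperature nor the diversity reward can be dropped from (7). In both examples below, $\bar\pi$ is uniform.

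- **One temperature ($p=0$).** Take one state, $\gamma=0$, and two actions with $r=\phi\in\{0,1\}$. At $\theta=-1$ the suboptimality exceeds $1/2$. Yet $|F'(\theta)|\le2\exp(-1/\lambda)/\lambda$, by (9) below.
- **No diversity reward ($\beta=0$).** Take a tabular combination lock that pays only after $n\ge2$ correct binary choices, with $H=n$. Then $J^*\ge1/4$ and $J(0)\le H2^{-n}$. The entropy term is maximal at $\theta=0$, so its gradient vanishes there. Cauchy–Schwarz and Lemma B.2 give $\|\nabla F(0)\|\le\sqrt{2H^3}\,2^{-n/2}/\lambda$.

## 4 Applications

### 4.1 Linear MDPs and linear action effects

Suppose that $\|\phi\|\le1$ and
$$
r(s,a)=r_0(s)+\phi(s,a)^\top w_r,\qquad
P(\cdot|s,a)=P_0(\cdot|s)+\phi(s,a)^\top\mathbf m(\cdot). \tag{8}
$$
Here $\|w_r\|\le\sqrt d$, and $\mathbf m$ is a vector of signed measures with $\|\int V\,d\mathbf m\|\le\sqrt d\,\|V\|_\infty$. The function $r_0$ and the signed kernel $P_0$ are arbitrary and unknown.

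Linear MDPs (Jin et al., 2020) are the case $r_0=0$, $P_0=0$. In general the kernel in (8) can have infinite rank, and its value functions need not be linear.

**Corollary 4.1.** In every MDP of the form (8), and for every start distribution, vanilla PG (4) with $f_\theta=\theta^\top\phi$ and $\theta_0=0$ achieves $J^*-\mathbb EJ(\theta_T)\le10\epsilon$ with $\operatorname{poly}(d,H,\log|\mathcal A|,1/\epsilon)$ episodes.

Up to ties, Asm. 3.2 follows from exact compatible function approximation for all policies.

**Proposition 4.2.** Let $\mathcal S$ be finite. Suppose that every stationary policy has $Q^\pi(s,a)=c^\pi(s)+\phi(s,a)^\top w^\pi$. Suppose also that at each state, some policy has action values that are not all equal. Then Asm. 3.2 holds with $\zeta=0$ and a constant $B$ that depends only on the features.

### 4.2 Neural policies

Encode $(s,a)$ as a point $o(s,a)$ in the unit ball of $\mathbb R^{d_0}$. Let $\psi$ be a $C^2$ activation with $|\psi'|,|\psi''|\le1$, such as softplus or tanh. Draw $g_1,\dots,g_n\sim\mathcal N(0,I)$ independently and train the hidden weights of
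$$
f_\theta(o)=n^{-1/2}\sum_{j=1}^n\big[\psi((g_j+\theta_j)^\top o)-\psi(g_j^\top o)\big].
$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of the tangent kernel $\mathbb E_g[\psi'(g^\top o)\psi'(g^\top o')]\,o^\top o'$.

**Corollary 4.3.** Suppose that for every $v\ge1$ and measurable $V:\mathcal S\to[0,v]$, the function $r+\gamma PV$ equals a function of $s$ plus an element of $\mathcal H$ of norm at most $Bv$, where $B\ge1$. Let $\delta\in(0,1)$. There are $n$, $m$ and $T$, each at most $(BH|\mathcal A|d_0/(\epsilon\delta))^{O(d_0)}$, such that with probability at least $1-\delta$ over the $g_j$, vanilla PG (4) from $\theta_0=0$ satisfies $J^*-\mathbb EJ(\theta_T)\le10\epsilon$.

For fixed input dimension this is polynomial, on a continuous state space and without coverage.

## 5 Discussion

The locality of PG is often given as the reason it cannot explore. Thm. 3.4 shows that in linear MDPs the obstacle lies in the objective. Under (3), local search over a single policy is enough, and any method that finds stationary points inherits a global guarantee.

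The result has three limitations. It concerns a regularized objective, as Prop. 3.6 suggests it must. Its polynomial is far from the statistical limit. Its neural version stays in the regime where the network is nearly linear. Natural next questions are the best exponent that plain gradient steps can achieve, and whether one episode per update is enough.

# Appendix

## A Related work

**Global convergence of vanilla PG.** Agarwal et al. (2021) and Mei et al. (2020) treat tabular softmax policies under an exploratory start distribution. Li et al. (2021) show that the unregularized method can still take exponential time. Bhandari and Russo (2024) rule out suboptimal stationary points under coverage and closure under policy improvement. Wang et al. (2020) study neural PG with a neural critic under concentrability conditions.

The closest work on function approximation is Chen et al. (2026). They write the entropy-regularized gradient as a Fisher matrix applied to a parameter error, and pair it with that error. We use the same pairing. The underlying link between PG and value regression appears in Schulman et al. (2017). Their result concerns the exact flow, and its constant depends on a smallest eigenvalue along that flow.

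*Our contribution.* We never bound an eigenvalue from below. The second temperature controls the error on visited states, and the diversity reward handles all the others.

**Fisher non-degeneracy.** Under gradient domination, the $\epsilon^{-3}$ rate of Yuan et al. (2022) has been improved to $\epsilon^{-2}$ by variance reduction (Fatkhullin et al., 2023; Cesani et al., 2026). The preprint arXiv:2612.38297 moves beyond uniform non-degeneracy through exploratory compatible regression. Prop. 3.6 is an elementary instance of Ekeland's variational principle. We include it as motivation and claim no priority for it.

**Exploration.** Elliptical bonuses and optimism in linear MDPs are due to Jin et al. (2020). They were combined with natural or mirror updates and fitted critics by Agarwal et al. (2020), Liu et al. (2023), Sherman et al. (2024) and M. Lin et al. (2026). Feng et al. (2021) extend this approach to nonlinear classes. Liu et al. already build their bonus from on-policy data.

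*Our contribution.* Here optimism follows from the stationarity of one fixed function. No value function is fitted.

**Ingredients.** Concave functions of the occupancy measure, including experimental design criteria, were used for exploration by Hazan et al. (2019) and Mutný et al. (2023), with a planner as a subroutine. Determinantal diversity appears in Parker-Holder et al. (2020), and REINFORCE with marginal gains in Prajapat et al. (2024). Mixed temperatures are used in practice (Z. Lin et al., 2026). Labbi et al. (2026) avoid softmax saturation in tabular MDPs with other link functions and matched regularizers, which is similar in spirit to our mixture. Prop. 4.2 adapts an idea of Weisz et al. (2023). Cor. 4.3 uses the linearization of Jacot et al. (2018).

## B Auxiliary lemmas

We use freely that $\lambda\ell\le1$, $W\ge5H^2$, $\mathbb Eu\le2\lambda$ and $\mathbb Eu^2\le4\lambda W$. By (5), also $\kappa\le1$.

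**Lemma B.1.** For $C\succeq0$, the map $\Lambda\mapsto\log\det(\Lambda+C)-\log\det\Lambda$ is convex and nonincreasing on positive definite matrices. Moreover,
$$
0\le D_i\le K\log(1+W^2/\epsilon),\qquad \frac\beta m\sum_iD_i\le\frac\beta mD\le2\epsilon .
$$

*Proof.* The map equals $\int_0^1\operatorname{tr}((\Lambda+tC)^{-1}C)\,dt$, and matrix inversion is operator convex and order reversing. This proves the first claim.

Write $D$ as the sum of the gains from adding the episodes one at a time. By monotonicity, the $i$-th gain is at least $D_i$. Hence $\sum_iD_i\le D\le\Gamma(m)\le\epsilon m/H^2$.

Monotonicity also gives $D_i\le\log\det(I+C/\nu)$ with $C=C(x_i)$. Let $\bar\phi_a$ be the features at $x_i$, centered under $\bar\pi$. Taking $w=C^\dagger\bar\phi_a$ in (1) gives $\bar\phi_a^\top C^\dagger\bar\phi_a\le K$. Averaging over $a\sim\bar\pi$ gives $\operatorname{rank}C\le K$. Since $\operatorname{tr}C\le1$, concavity of the logarithm yields $D_i\le K\log(1+1/(K\nu))$, and $1/(K\nu)=W^2/\epsilon$. ∎

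**Lemma B.2.** Conditionally on $(s,u)$, we have $0\le\mathbb Eh_\theta\le\ell$ and $\mathbb Eh_\theta^2\le5\ell^2$. Moreover $\mathbb ES=0$, $\mathbb E\|S\|^2\le H/\lambda^2$, and
$$
\|S\|\le 2N/\lambda,\qquad\|\nabla S\|\le3N/\lambda^2,\qquad\|\nabla R\|\le2N,\qquad\|\nabla^2R\|\le3N/\lambda .
$$

*Proof.* We have $h_\theta\ge0$ and $\mathbb Eh_\theta=\ell-\mathrm{KL}(\pi_\theta\|\bar\pi)$. Markov's inequality for $\bar\pi/\pi_\theta$ gives $\mathbb P(h_\theta>\ell+t)\le\exp(-t)$. Hence $\mathbb Eh_\theta^2\le\ell^2+2\ell+2\le5\ell^2$.

The pathwise bounds follow from
$$
\nabla\log\pi_\theta=\frac{\nabla f_\theta-\mathbb E_a\nabla f_\theta}{u},\qquad
\nabla^2\log\pi_\theta=\frac{\nabla^2f_\theta-\mathbb E_a\nabla^2f_\theta}{u}-\frac{\operatorname{Cov}_a\nabla f_\theta}{u^2}.
$$
The summands of $S$ are martingale differences with second moment at most $1/\lambda^2$. This gives the two moment claims for $S$. ∎

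## C Proofs for Section 3

### C.1 Proof of Lemma 3.3

The expected entropy reward lies in $[0,2H\lambda\ell]=[0,2\epsilon]$. Together with Lemma B.1, this proves item 1.

Conditionally on $N$, the derivatives below are bounded by polynomials in $N$, locally uniformly in $\theta$. We may therefore differentiate under the expectation.

**Smoothness.** We have
$$
\nabla^2\mathbb ER=\mathbb E\big[R(SS^\top+\nabla S)+S\nabla R^\top+\nabla R\,S^\top+\nabla^2R\big].
$$
Since $R\ge0$ and $\mathbb E[R\mid N]\le3N$, Lemma B.2 bounds its norm by $(21+8+3)\mathbb EN^3/\lambda^2\le192H^3/\lambda^2$.

With $\bar S=\sum_iS_i$, we have $\nabla^2\mathbb ED=\mathbb E[D(\bar S\bar S^\top+\nabla\bar S)]$. Thus
$$
\frac\beta m\|\nabla^2\mathbb ED\|\le2\epsilon\cdot\frac{4mH}{\lambda^2}.
$$
The two bounds sum to at most $L$. The penalty is $L/2$ times the squared distance to a ball, so it is $L$-smooth. This proves item 2.

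**Unbiasedness.** The vector $\nabla R=-\sum_tu_t\nabla\log\pi_\theta(a_t|s_t,u_t)$ has mean zero, so $\nabla\mathbb ER=\mathbb E[RS]$. Since $D-D_i$ is independent of $S_i$, we have $\nabla\mathbb ED=\sum_i\mathbb E[DS_i]=\sum_i\mathbb E[D_iS_i]$.

**Variance.** Each summand of $R$ has second moment at most $2+2(4\lambda W)(5\ell^2)\le41W\ell$. Hence
$$
\mathbb E\|RS\|^2\le\frac{4}{\lambda^2}\cdot41W\ell\cdot\mathbb EN^4\le\frac{3936H^4W\ell}{\lambda^2}.
$$
By Cauchy–Schwarz, Lemma B.1 and $\beta D_i\le W$,
$$
\Big\|\frac\beta m\sum_iD_iS_i\Big\|^2
\le\Big(\frac\beta m\sum_iD_i\Big)\Big(\frac\beta m\sum_iD_i\|S_i\|^2\Big)
\le\frac{2\epsilon W}m\sum_i\|S_i\|^2 .
$$
The vectors $R_iS_i$ are independent and $1/m\le\epsilon$. So the variance of $\hat g$ is at most $(7872+4)\,\epsilon H^4W\ell/\lambda^2\le\sigma^2$. ∎

### C.2 Proof of Theorem 3.4

Fix $\theta$. Write $G=\|\nabla F(\theta)\|$ and $y=(\|\theta\|-W)_+$.

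**Step 0: reduction to bounded parameters.** The function $F_0$ is $L$-smooth with values in $[0,5H]$, so $\|\nabla F_0\|^2\le10LH$. Therefore $Ly\le G+\sqrt{10LH}$.

If $G>1$, then
$$
J^*-F(\theta)\le H+Ly^2/2\le11H+G^2/L
\qquad\text{and}\qquad J^*-J(\theta)\le H .
$$
Both (6) and (7) follow because $\chi\ge11H$.

Assume from now on that $G\le1$. Since $L\ge200H$, we get $y\le1$, and so $\|\theta\|\le2W=\tau$.

**Step 1: the gradient as a policy gradient with a state bonus.** Let $\rho_\theta$ be the law of the last state of an episode, and let $\Sigma=\mathbb E_{s\sim\rho_\theta}C(s)$. With $\Lambda=\nu I+\sum_{i<m}C(x_i)$, define
$$
b(s)=\beta\,\mathbb E\big[\log\det(\Lambda+C(s))-\log\det\Lambda\big].
$$
Conditioning on episode $m$ and using exchangeability gives $\nabla F_0(\theta)=\mathbb E[(R+b(x))S]$.

Define $V(s)=\mathbb E[R+b(x)\mid s_0=s]$ and $Q=r+\gamma PV$. The score at time $t$ is uncorrelated with earlier rewards. Given $(s_t,u_t,a_t)$, the rest of $R+b(x)$ has mean $Q+u_th_\theta+(1-\gamma)b(s_t)$. Moreover $uh_\theta+f_\theta$ does not depend on the action. It follows that
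$$
\nabla F_0(\theta)=H\,\mathbb E_{s\sim\rho_\theta,\,u}\Big[\frac1u\operatorname{Cov}_{a\sim\pi_\theta(\cdot|s,u)}\big(\nabla f_\theta,\;Q-f_\theta\big)\Big]. \tag{9}
$$
Conditioning on the first step gives
$$
V(s)=(1-\gamma)b(s)+\mathbb E_u\,\mathbb E_{a\sim\pi_\theta(\cdot|s,u)}[Q+uh_\theta]. \tag{10}
$$
Lemma B.1 gives $\mathbb ED_m\le\mathbb ED/m$, so
$$
\mathbb E_\rho V\le F_0(\theta). \tag{11}
$$
It also gives $0\le V\le H+2\epsilon+\beta K\log(1+W^2/\epsilon)\le W/B$.

Apply Asm. 3.2 to $V$ with $v=W/B$. This gives a function $c$ and a vector $w$ with $\|w\|\le W$. Put
$$
e=w-\theta,\qquad q=Q-f_\theta-c,\qquad z=\zeta W+8\kappa W^2 .
$$
Then $\|e\|\le3W$. Asm. 3.1 gives $|f_\theta-\theta^\top\phi|\le2\kappa W^2$ and $\|\nabla f_\theta-\phi\|\le2\kappa W$. Therefore
$$
|q-e^\top\phi|\le z,\qquad|q-e^\top\nabla f_\theta|\le z. \tag{12}
$$

**Step 2: the gradient controls the error on visited states.** Under any action distribution, (12) gives
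$$
\operatorname{Cov}(e^\top\nabla f_\theta,q)\ge\tfrac12\operatorname{Var}(q)-\tfrac12z^2 .
$$
Since $|f_\theta|\le\|\theta\|\le\tau$, we have $\pi_\theta(a|s,\tau)\ge\exp(-2)\,\bar\pi(a|s)\ge\bar\pi(a|s)/8$. Thus
$$
\operatorname{Var}_{\pi_\theta(\cdot|s,\tau)}(q)\ge\tfrac18\operatorname{Var}_{\bar\pi}(q)\ge\tfrac1{16}e^\top C(s)e-\tfrac18z^2 .
$$
Pair (9) with $e$ and discard the nonnegative variance at temperature $\lambda$. This gives
$$
e^\top\nabla F_0(\theta)\ge\omega\,e^\top\Sigma e-\frac{Hz^2}\lambda,
\qquad\omega=\frac{Hp}{32\tau}=\frac{\epsilon}{128\ell W^2}.
$$
If $y>0$, the penalty contributes $Ly(\|\theta\|-w^\top\theta/\|\theta\|)\ge Ly^2$ to $e^\top\nabla F$. If $y=0$, it contributes nothing. Hence
$$
\omega\,e^\top\Sigma e+Ly^2\le3WG+Hz^2/\lambda. \tag{13}
$$

**Step 3: the bonus covers the error at the other states.** Let
$$
\bar\Lambda=\nu I+m\Sigma,\qquad\operatorname{lev}(s)=\operatorname{tr}(\bar\Lambda^{-1}C(s)),\qquad E=e^\top\bar\Lambda e .
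$$
We have $\mathbb E\Lambda\preceq\bar\Lambda$. Jensen's inequality and Lemma B.1 give
$$
b(s)\ge\beta\log\det\big(I+\bar\Lambda^{-1/2}C(s)\bar\Lambda^{-1/2}\big)\ge\beta\log(1+\operatorname{lev}(s)).
$$
Since $\beta=2H^2$,
$$
(1-\gamma)b(s)\ge H\min\{\operatorname{lev}(s),1\}. \tag{14}
$$
Next, $C(s)\preceq\operatorname{lev}(s)\bar\Lambda$. By (1), (12) and the AM–GM inequality,
$$
\operatorname{osc}_aq(s,a)\le\sqrt{K\operatorname{lev}(s)E}+2z\le H\operatorname{lev}(s)+\xi,
\qquad\xi=\frac{KE}{4H}+2z. \tag{15}
$$

**Step 4: optimism.** At temperature $\lambda$, the bound $\bar\pi\ge\exp(-\ell)$ gives
$$
\mathbb E_a[f_\theta+\lambda h_\theta]=\lambda\ell+\lambda\log\sum_a\bar\pi(a|s)\exp(f_\theta/\lambda)\ge\max_af_\theta .
$$
Consequently
$$
\mathbb E_a[Q+\lambda h_\theta]\ge\max_af_\theta+\min_a(Q-f_\theta)\ge\max_aQ-\operatorname{osc}_aq .
$$
All terms in (10) are nonnegative. Let $\Delta=\sup_s(V^*(s)-V(s))_+$, which is at most $H$. There are two cases.

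- If $\operatorname{lev}(s)\ge1$, then (10) and (14) give $V(s)\ge H\ge V^*(s)$.
- If $\operatorname{lev}(s)<1$, then (10), (14) and (15) give $V(s)\ge(1-p)\max_aQ(s,a)-\xi$. The Bellman optimality equation gives $\max_aQ(s,a)\ge V^*(s)-\gamma\Delta$. Hence $V(s)\ge V^*(s)-pH-\gamma\Delta-\xi$.

So $\Delta\le\gamma\Delta+pH+\xi$, that is, $\Delta\le pH^2+H\xi$. By (11),
$$
J^*-F_0(\theta)\le pH^2+\frac K4\big(\nu\|e\|^2+m\,e^\top\Sigma e\big)+2Hz. \tag{16}
$$

**Step 5: conclusion.** We have
$$
pH^2\le\frac{\epsilon}{10},\qquad \frac{K\nu\|e\|^2}{4}\le\frac{9\epsilon}4,\qquad \frac{Km}{4\omega}=\frac{32Km\ell W^2}{\epsilon}\ge1 .
$$
Add $Ly^2/2$ to both sides of (16) and use (13):
$$
J^*-F(\theta)\le2.35\,\epsilon+2Hz+\frac{32Km\ell W^2}\epsilon\Big(3WG+\frac{H^2\ell z^2}\epsilon\Big).
$$
Condition (5) says that $z\le\epsilon^{3/2}/(10H\ell W\sqrt{Km})$. The two terms containing $z$ are therefore at most $0.04\epsilon$ and $0.32\epsilon$. Thus $J^*-F(\theta)\le3\epsilon+\chi G$, which implies (6). Inequality (7) follows from $J\ge F_0-4\epsilon\ge F-4\epsilon$. ∎

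### C.3 Proof of Theorem 3.5

For $G\ge0$ we have $\chi G\le\epsilon+\chi^2G^2/(4\epsilon)$. Also $1/L\le\chi^2/(4\epsilon)$. So (6) implies
$$
\|\nabla F(\theta)\|^2\ge2\mu\,(J^*-F(\theta)-4\epsilon)\qquad\text{for all }\theta .
$$
Since $\sigma^2\ge2\epsilon$ and $\mu\le1$, we have $\eta\le1/(2L)$. Lemma 3.3 then gives
$$
\mathbb E[F(\theta_{k+1})\mid\theta_k]\ge F(\theta_k)+\frac\eta2\|\nabla F(\theta_k)\|^2-L\eta^2\sigma^2 .
$$
Let $Y_k=J^*-\mathbb EF(\theta_k)-4\epsilon$. Using $L\eta\sigma^2=\epsilon\mu$, we obtain
$$
Y_{k+1}-\epsilon\le(1-\eta\mu)(Y_k-\epsilon).
$$
We have $Y_0\le H+L\|\theta_0\|^2$ and $1/(\eta\mu)=L\sigma^2\chi^4/\epsilon^3$. The stated $T$ therefore gives $Y_T\le2\epsilon$. Finally,
$$
J^*-\mathbb EJ(\theta_T)\le J^*-\mathbb EF(\theta_T)+4\epsilon\le10\epsilon .
$$
For the episode count, substitute $L=\widetilde O(dH^5\epsilon^{-2})$, $\sigma^2=\widetilde O(H^6W\epsilon^{-1})$ and $\chi=\widetilde O(dKH^2W^3\epsilon^{-2})$. ∎

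### C.4 Proof of Proposition 3.6

Fix $\theta$ and $\alpha>0$, and let $M=\sup J-\inf J$. Let $\theta_\alpha$ minimize the coercive function $J(\cdot)+\alpha\|\cdot-\theta\|^2$. Then $J(\theta_\alpha)\le J(\theta)$ and $\alpha\|\theta_\alpha-\theta\|^2\le M$. The first-order condition gives $\|\nabla J(\theta_\alpha)\|\le2\sqrt{\alpha M}$. Hence
$$
J^*-J(\theta)\le J^*-J(\theta_\alpha)\le\epsilon_0+2\chi_0\sqrt{\alpha M}.
$$
Let $\alpha\to0$. ∎

### C.5 Proof of Proposition 3.7

Action 0 has zero features and zero reward. In the three states, action 1 has features $\frac14(1,0)$, $\frac14(0,1)$ and $\frac14(\frac12,-3)$. Its rewards are $1$, $\frac1{12}$ and $\frac14$, which are linear in the features with weight $(4,\frac13)$.

The logits of action 1 satisfy $z_3=z_1/2-3z_2$. Write $z_i=\log(1/\alpha)+y_i$ for $i=1,2$. Uniformly for $(y_1,y_2)$ in a compact set, as $\alpha\to0$:

- action 1 has probability $1-\alpha\exp(-y_i)+O(\alpha^2)$ in state $i\in\{1,2\}$;
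- it has probability $O(\alpha^{5/2})$ in state 3;
- $\sum_a\log\pi_\theta(a|s)=-|z_s|+o(1)$ in each state.

So $3/\alpha$ times the objective equals a constant depending on $\alpha$, plus
$$
-\exp(-y_1)-\frac{y_1}2-\frac{\exp(-y_2)}{12}-4y_2+o(1).
$$
The limit is strictly concave and has a maximizer. For small $\alpha$, the objective therefore has a local maximum inside the unit disc around that maximizer. There, state 3 alone costs $\frac13\cdot\frac14-o(1)\ge\frac1{13}$. ∎

## D Proofs for Section 4

### D.1 Proof of Corollary 4.1

Take $c=r_0+\gamma P_0V$ and $w=w_r+\gamma\int V\,d\mathbf m$. Then Asm. 3.1 and 3.2 hold with $\kappa=\zeta=0$ and $B=2\sqrt d$. Apply Thm. 3.5 with $K=8(d+1)$. ∎

### D.2 Proof of Proposition 4.2

Let $\mathcal L$ be the vector space of functions $c(s)+w^\top\phi(s,a)$. Action values are rational functions of the policy. Hence there is a single policy $\pi$ whose action values are nonconstant at every state.

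For each state $x$, let $\pi_x$ agree with $\pi$, except that at $x$ it plays an action with nonzero advantage. Then $V^{\pi_x}\ne V^\pi$, and $(I-\gamma P_\pi)(V^{\pi_x}-V^\pi)$ is supported on $x$. So $V^{\pi_x}-V^\pi$ is a nonzero multiple of column $x$ of $(I-\gamma P_\pi)^{-1}$. These columns span $\mathbb R^{\mathcal S}$.

Since $\gamma P(V^{\pi_x}-V^\pi)=Q^{\pi_x}-Q^\pi\in\mathcal L$, every $V$ satisfies
$$
r+\gamma PV=Q^\pi+\gamma P(V-V^\pi)\in\mathcal L .
$$
If $0\le V\le v$ with $v\ge1$, its oscillation over actions is at most $2v$. The seminorm $w\mapsto\max_s\operatorname{osc}_aw^\top\phi$ is equivalent to the Euclidean norm on the orthogonal complement of its kernel. This gives $B$. ∎

### D.3 Proof of Corollary 4.3

Take $\bar\pi$ uniform, so $K=2|\mathcal A|$. The parameters $W$ and $\nu$ do not depend on $n$. The Hessian of $f_\theta$ is block diagonal, so Asm. 3.1 holds with $\kappa=n^{-1/2}$ and
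$$
\phi(o)=n^{-1/2}\big(\psi'(g_j^\top o)\,o\big)_{j\le n}.
$$
The map $o\mapsto\psi'(g^\top o)o$ is $(1+\|g\|)$-Lipschitz on the unit ball, and $\mathbb E(1+\|g\|)^2\le4d_0$. Put $L_\phi=\sqrt{8d_0/\delta}$. Every function in the unit ball of $\mathcal H$ is $L_\phi$-Lipschitz. By Markov's inequality, so is $\phi$, with probability at least $1-\delta/2$.

**Choice of $m$.** Take a net of the unit ball with radius $r_1=\sqrt{\epsilon\nu/2}/(HL_\phi)$ and size $M_1\le(3/r_1)^{d_0}$. Every feature vector lies within $L_\phi r_1$ of the span of the features of the net. So the eigenvalues of $\sum_iC(x_i)$ beyond the largest $M_1$ sum to at most $mL_\phi^2r_1^2$. Therefore
$$
\Gamma(m)\le M_1\log(1+m/\nu)+\frac{\epsilon m}{2H^2}.
$$
Thus $m=\widetilde O(M_1H^2/\epsilon)$ is admissible, whatever the width.

**Choice of $n$.** Let $\zeta_0$ be half the right side of (5). Take a second net, with radius $r_2=\zeta_0/(4BL_\phi)$ and size $M_2\le(3/r_2)^{d_0}$. Let $\Phi$ have the features of its points as rows, and let $\mathbf K$ be the tangent kernel matrix on the net.

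Each entry of $\Phi\Phi^\top-\mathbf K$ has mean zero and variance at most $1/n$. By Markov's inequality for the squared Frobenius norm, with probability at least $1-\delta/2$,
$$
\mathbf K\preceq\Phi\Phi^\top+\iota^2I,\qquad\iota^2=M_2\sqrt{2/(n\delta)} .
$$
Let $\|\varphi\|_{\mathcal H}\le1$, and let $\boldsymbol\varphi$ be its vector of values on the net. Then
$$
\boldsymbol\varphi\boldsymbol\varphi^\top\preceq\mathbf K\preceq[\Phi,\ \iota I][\Phi,\ \iota I]^\top .
$$
Hence $\boldsymbol\varphi=\Phi w+\iota w'$ for some $w,w'$ with $\|w\|^2+\|w'\|^2\le1$. By the Lipschitz bounds, $|\varphi-w^\top\phi|\le\iota+2L_\phi r_2$ on the whole ball.

On the intersection of the two events, Asm. 3.2 therefore holds with $\zeta=B\iota+\zeta_0/2$. Choose $n$ so that $B\iota\le\zeta_0/2$ and $8W/\sqrt n\le\zeta_0$. Then (5) holds and Thm. 3.5 applies. Its bound on $T$ depends on the parameter dimension only through $m$, so $n$, $m$ and $T$ have the stated size. ∎
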